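# Parents and children from randomly wrong independence tests: tight trade-offs for targets with bounded Markov blankets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-Min Parents and Children algorithm provably finds the neighbors of a target in a faithful Bayesian network when all of its independence tests are correct. We give algorithms for the case where each test is wrong, independently and permanently, with a fixed probability $0<\eta<1/2$. We assume faithfulness but allow hidden and selection variables. The guarantees concern targets whose Markov blanket has at most $b$ members, for a fixed $b\ge5$. The rest of the network is unrestricted.

Some of these targets must be answered incorrectly, and we determine the worst-case expected number. With $n$ observed variables and a near-linear number of tests per target, it is $\sqrt n$ up to logarithmic factors. With $O(n^j)$ tests, for fixed $j\ge2$, it is $\Theta((\log n)^{1/(j-1)})$. With unlimited tests it is $\Theta(\log\log n)$. The value $\Theta(\log n)$ is attained for all targets together with $O(n^2\log n)$ tests. These algorithms take quasi-polynomial time. If every blanket has at most $b$ members, a polynomial-time algorithm attains the optimal $\Theta(\log\log n)$ with a near-linear number of tests per target.

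**Keywords:** Bayesian networks · Local structure learning · Hidden variables · Noisy oracles

## 1. Introduction

Many methods learn a Bayesian network one neighborhood at a time. Their basic task is to find the set $PC_T$ of parents and children of a target $T$. Tsamardinos, Brown and Aliferis (2006, Theorem 3) prove that the Max-Min Parents and Children algorithm (MMPC) does so under three assumptions. The observed distribution must be faithful to a directed acyclic graph (DAG), the measure of association must vanish exactly at independence, and every test must be answered correctly.

MMPC depends heavily on the last assumption, because one false report of independence discards a neighbor. If each test errs with probability $\eta$, then every non-isolated target receives a wrong answer with probability at least $\eta$. Repeating a test on the same data does not help.

We show that almost every target with a small Markov blanket can be handled exactly, even when 49% of the tests are wrong at random. We also allow hidden and selection variables and use no measure of association. The algorithms enlarge a conditioning set with irrelevant variables, which turns one question into many tests with the same correct answer. The difficulty is to find such variables, since conditioning on a descendant of a common child destroys an independence. This search accounts for the complexity of the problem.

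Call a target *light* if its blanket has at most $b$ members. The *loss* of an algorithm is the worst-case expected number of light targets that it gets wrong. The table summarizes Theorems 1–4, for faithful distributions, independent errors, and fixed $b\ge5$ and $\eta\in(0,1/2)$. Every entry in the last column is proved in both directions.

| Networks | Tests | Optimal loss |
|---|---|---|
| arbitrary | $O(n\log^2 n)$ per target | $\sqrt n$, up to a factor $O(\log n)$ |
| arbitrary | $O(n^j)$ per target, fixed $j\ge2$ | $\Theta((\log n)^{1/(j-1)})$ |
| arbitrary | $O(n^2\log n)$ for all targets | $\Theta(\log n)$ |
| arbitrary | unlimited | $\Theta(\log\log n)$ |
| every variable light | $n(\log n)^{O(1)}$ per target | $\Theta(\log\log n)$ |

Section 2 fixes notation. Sections 3–5 present the algorithms, and Section 6 gives the lower bounds. Sections 7 and 8 discuss earlier work and limitations. The proofs are in the appendices.

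## 2. Background

A *network* is a DAG on three disjoint sets: observed variables $V$, hidden variables $L$ and selection variables $S$. Let $n=|V|$. For disjoint $A,B,C\subseteq V$, we write $Ind(A;C|B)$ if $B\cup S$ d-separates $A$ from $C$. A *test* $(X,Y|Z)$ asks whether $Ind(X;Y|Z)$ holds. The pair $\{X,Y\}$ is unordered. We identify a variable with its singleton.

**Definition 1.** $PC_T$ is the set of $X\in V\setminus T$ for which no $Z\subseteq V\setminus\{T,X\}$ satisfies $Ind(T;X|Z)$.

When $L=S=\emptyset$, these are the parents and children of $T$. In general they are its neighbors in the maximal ancestral graph (Richardson & Spirtes, 2002).

**Definition 2.** For $Y\in W\subseteq V$, the blanket $MB_W(Y)$ consists of the $X\in W\setminus Y$ for which $Ind(X;Y|W\setminus\{X,Y\})$ fails. Put $MB(Y)=MB_V(Y)$. The undirected graph $\Gamma$ joins each $Y$ to the members of $MB(Y)$. A variable is *light* if $|MB(Y)|\le b$.

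Thus $PC_T\subseteq MB(T)$.

**Definition 3.** An algorithm has *loss at most $s$* if, on every network with $n$ observed variables,
$$\sum_{T\text{ light}}\Pr(\text{the output for }T\text{ differs from }PC_T)\le s.$$

Algorithms may be adaptive and randomized, and their tests are counted in the worst case.

Let $An(A)$ be the set of ancestors of $A$, including $A$. The *closure* of $W\subseteq V$ is $V\cap An(W\cup S)$. A set is *closed* if it equals its closure. Fix a topological order of the network, and let $U_r$ be its first $r$ observed variables. The order is used only in the analysis.

**Definition 4.** A light target $T$ is *$r$-regular* if every $X\in MB(T)\setminus PC_T$ satisfies $X\notin MB_W(T)$, where $W$ is the closure of $U_r\cup\{T,X\}$.

Lemma 3 shows that all but at most $br$ light targets are $r$-regular.

Throughout, $b$ and $\eta$ are fixed and $n$ is sufficiently large. Implied constants may depend on $b$, $\eta$ and any other parameter declared fixed. We put
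$$\gamma=\tfrac12-\eta,\qquad u_0=\lceil3\gamma^{-2}\ln n\rceil,\qquad m=\lceil\log_2u_0\rceil .$$

## 3. The Padded Parents and Children algorithm

All theorems in this paper use two assumptions:

1. The observed distribution is faithful to a network. That is, its conditional independences are exactly the statements $Ind$.
2. Each test is answered wrongly with probability $\eta\in(0,1/2)$, independently of all other tests. Asking a test again returns the same answer.

The algorithms first compute a blanket and then try to remove its members outside $PC_T$.

For a set $R$ of $m$ variables, $\mathrm{Vote}(X,Y,B,R)$ asks the $2^m$ tests $(X,Y|B\cup R')$ with $R'\subseteq R$. It reports independence if more than half of them do.

The routine $\mathrm{Blanket}(Y)$ fixes $2b+2$ disjoint $m$-subsets of $V\setminus Y$. For each $X\ne Y$, it picks $2b+1$ of these sets that avoid $X$. For each picked set $R$, it calls
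$$\mathrm{Vote}(X,Y,V\setminus(R\cup\{X,Y\}),R).$$
It keeps $X$ if most of these votes report dependence. The routine asks $O(n\log n)$ tests.

A *claim* is a triple $(T,X,B)$ with $T\ne X$, $B\subseteq V\setminus\{T,X\}$ and $|B|<b$. Its *free variables* are those outside $B\cup\{T,X\}$. The claims *from* a set $M$ are those with $X\in M$ and $B\subseteq M\setminus X$. For a set $R$ of free variables we use two terms.

- $R$ is a *padding* of the claim if $Ind(T;X|B\cup R')$ holds for every $R'\subseteq R$.
- $R$ is a *$(u,j)$-certificate* of the claim if $|R|=u$ and more than half of the tests $(T,X|B\cup J)$, with $J\subseteq R$ and $|J|=j$, report independence.

A padding is a property of the network, while a certificate can be observed. The Padded Parents and Children algorithm (PPC) searches for certificates in a random set of variables.

**Algorithm 1.** $\mathrm{PPC}(T;u,j,r)$

1. Set $M=\mathrm{Blanket}(T)$. If $|M|>b$, return $M$.
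2. Draw a uniformly random $V'\subseteq V$ of size $\sigma=\min\{n,\lceil4n\max(u,u_0)/r\rceil\}$.
3. For every claim $(T,X,B)$ from $M$, ask $(T,X|B\cup J)$ for all sets $J$ of $j$ free variables in $V'$.
4. Return $M$ without those $X$ for which $V'$ contains a $(u,j)$-certificate of one of these claims $(T,X,B)$.

Line 4 takes time $n^{O(u)}$. A polynomial-time variant, $\mathrm{FastPPC}(T;r)$, replaces Lines 2–4 as follows. Put $p=r/(2n)$. For each claim from $M$, draw $\lceil3p^{-1}\ln n\rceil$ variables $w$ independently and uniformly from $V$. For each free $w$, draw a uniformly random set of $\lceil8(p\gamma)^{-2}\ln n\rceil$ other free variables $w'$, and ask the tests $(T,X|B\cup\{w,w'\})$. Remove $X$ if, for some $w$, at least a fraction $\eta+p\gamma$ of these tests report independence.

**Theorem 1.** *(a) Suppose that $1\le j\le u$, that $2(u+b+1)\le r\le n$, and that*
$$2\gamma^2\binom uj\ge(u+b+5)\ln n.\tag{1}$$
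*Then PPC asks $O(n\log n+\sigma^j)$ tests. With probability at least $1-n^{-2}$, its output contains $PC_T$, and equals $PC_T$ if $T$ is $r$-regular. Its loss is at most $br+1$.*

*(b) There is a constant $C$ such that, for $C\sqrt{n\log n}\le r\le n$, FastPPC has the same guarantees on its output and loss. It runs in polynomial time and asks $O(n\log n+(n/r)^3\log^2n)$ tests.*

Three choices of parameters satisfy (1) and give the general single-target upper bounds in the table.

- Take $(u,j)=(u_0,2)$. For $s\le n$ above a sufficiently large multiple of $\log n$, loss $s$ costs $O(n\log n+(n/s)^2\log^2n)$ tests.
- Fix $j\ge2$ and let $u$ be a large multiple of $(\log n)^{1/(j-1)}$. Then $O(n^j)$ tests give loss $O((\log n)^{1/(j-1)})$.
- Take $j=\lceil2\log_2\ln n\rceil$ and $u=2j$. Then $n^{O(\log\log n)}$ tests give loss $O(\log\log n)$.

## 4. Networks in which every blanket is small

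When $\Gamma$ has bounded degree, it can guide the search for a padding. A padding need not lie near the target. However, if no padding lies nearby, a distant one can be recognized by its independence from a small connected set around the target.

Put $\ell=m+b+1$. All arbitrary choices below follow a fixed rule.

**Algorithm 2.** $\mathrm{SparsePPC}(T)$

1. Set $M=\mathrm{Blanket}(T)$. By breadth-first search, run Blanket on every variable at distance less than $\ell+m$ from $T$. If any call returns more than $b$ variables, return $M$.
2. List all sets $K\ni T$ of at most $\ell+m$ variables that are connected in the graph found.
3. For each $K$, declare the following sets to be *candidates*.
   - (i) Every $m$-subset of $K$.
   - (ii) If $K$ is a whole connected component, one $m$-subset of $V\setminus K$.
   - (iii) If $|K|\ge\ell$, one $m$-subset of $N_K$, if there is one. To compute $N_K$, fix an $m$-subset $K_y\subseteq K\setminus y$ for each $y\in K$. Call $\mathrm{Vote}(w,y,\emptyset,K_y)$ for all $w\notin K$ and $y\in K$. Put $w$ in $N_K$ if all its votes report independence.
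4. Call $\mathrm{Vote}(T,X,B,R)$ for every claim $(T,X,B)$ from $M$ and every candidate $R$ consisting of free variables. Return $M$ without those $X$ for which one of these votes reports independence.

**Theorem 2.** *Suppose that every observed variable is light. SparsePPC runs in polynomial time and asks $n(\log n)^{O(1)}$ tests. With probability at least $1-n^{-2}$, its output contains $PC_T$, and equals $PC_T$ if $T$ is $(\ell+2m)$-regular. On these networks its loss is $O(\log\log n)$.*

## 5. The Padded Skeleton algorithm

In an arbitrary network, running PPC separately on every target takes order $n^3$ tests to reach loss $O(\log n)$. The targets can instead share their evidence, because essentially the same set $U_r$ pads the claims of all $r$-regular targets. Put $h=\lceil4(b+4)u_0/\gamma\rceil$.

**Algorithm 3.** $\mathrm{PaddedSkeleton}$

1. Set $M_T=\mathrm{Blanket}(T)$ for every $T$.
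2. Form a table with one column for each $w\in V$. Its rows are the claims $(T,X,B)$ from $M_T$, over all $T$ with $|M_T|\le b$. A cell holds the answer to $(T,X|B\cup w)$, and is blank if $w$ is not free.
3. A *block* consists of $h$ columns and $h$ rows with distinct unordered pairs $\{T,X\}$. It is *dense* if at least $h^2/2$ of its cells report independence. While there is a dense block none of whose pairs has been deleted:
   - For each of its rows, ask $(T,X|B\cup J)$ for all sets $J$ of two free variables among its columns.
   - Delete $\{T,X\}$ whenever these columns contain a $(u_0,2)$-certificate of the row.
   - If no pair was deleted, leave the loop.
4. For every $T$, return the $X\in M_T$ for which $\{T,X\}$ was not deleted.

**Theorem 3.** *PaddedSkeleton asks $O(n^2\log n)$ tests and runs in time $n^{O(\log n)}$. With probability at least $1-n^{-2}$, the output for every $T$ contains $PC_T$, and equality fails for at most $(b+2)h=O(\log n)$ light targets.*

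## 6. Test complexity of the problem

The following bounds hold even without hidden or selection variables, and with unlimited computation.

**Theorem 4.** *Fix $b\ge5$ and $\eta\in(0,1/2)$.*

*(a) If $1\le s\le n/4$, an algorithm with loss at most $s$ needs $\Omega(n+n^2/s^2)$ tests for one target. An algorithm that handles all targets in one run needs $\Omega(n^2)$ tests.*

*(b) Fix an integer $j\ge2$ and $\varepsilon>0$. An algorithm that asks at most $n^{j+1-\varepsilon}$ tests per target has loss $\Omega((\log n)^{1/(j-1)})$.*

*(c) Every algorithm has loss $\Omega(\log\log n)$, even on networks in which every variable is light.*

By part (a), PPC asks the optimal number of tests, up to a factor $O(\log^2n)$, for every loss between a large multiple of $\log n$ and $n/4$. By part (b), the optimal loss then falls in steps. Raising the budget from order $n^j$ to $n^{j+1-\varepsilon}$ improves it by only a constant factor.

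An algorithm for all targets can also be used for one target. Hence part (b), with $j=2$, shows that the loss of PaddedSkeleton has optimal order among all algorithms with at most $n^{3-\varepsilon}$ tests.

## 7. Related work

With correct tests, much is known about the number of tests required. Mokhtarian et al. (2021) nearly determine it for bounded in-degree, and Akbari et al. (2021) treat hidden and selection variables. Franquesa Monés, Zhang and Uhler (2026) give bounds in terms of the largest undirected clique of the essential graph. Finding a blanket and then searching its subsets goes back to Margaritis and Thrun (1999). Pellet and Elisseeff (2008) and Xie et al. (2024) use blankets in the presence of hidden variables. Our algorithms follow this outline.

The closest work on wrong tests is that of Harviainen, Parviainen and Sharma (2026). They allow $k$ adversarial errors in total and learn a fully observed Bayesian network, when it is identifiable, in time $n^{2k+O(1)}2^{n(k+O(1))}$. For Markov networks they use the redundancy provided by supersets of a separator, as Blanket does. They also exhibit two sparse DAGs that differ on a single test. Our proof of Theorem 4(c) extends that example.

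Bromberg and Margaritis (2009) and Hyttinen, Eberhardt and Järvisalo (2014) resolve conflicts among test results. Faller and Janzing (2025) view structure learning as decoding and ask which redundant tests are informative. Jahn et al. (2026) control false discoveries in linear Gaussian models. We know of no earlier guarantee for recovering $PC_T$ under a constant rate of persistent errors. This type of noise has been studied for sorting by Braverman and Mossel (2008).

Several of our tools come from planted subgraph problems. Subsampling followed by exhaustive search, and the resulting query scale $n^2/s^2$, appear in Rácz and Schiffer (2020) and Huleihel, Mazumdar and Pal (2024). FastPPC uses the degree counting of Kučera (1995), subsampled as in Mardia, Asi and Chandrasekher (2020). The second-moment method in Appendix B is standard in that area (Arias-Castro & Verzelen, 2014). Our contribution is to show that local structure learning has this form and to derive the resulting trade-offs, including the improvements for shared targets and for sparse networks.

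## 8. Discussion and limitations

Assumption 2 is an idealization. Tests computed from one sample have correlated errors, particularly when their statements are logically related (Faller & Janzing, 2025). Their reliability also falls as the conditioning set grows, and Blanket conditions on nearly all variables. Our theorems therefore describe a noisy oracle and are not finite-sample guarantees.

The correctness theorem for MMPC covers blankets of any size, whereas our guarantees of exact recovery concern light targets. FastPPC needs the value of $\eta$. The other algorithms need only an upper bound below $1/2$. For arbitrary networks, we leave open whether the optimal trade-offs can be attained in polynomial time.

## Appendix A: Proofs of correctness

We use three standard facts.

**(F1)** The relation $Ind$ is symmetric and has the following properties, for disjoint sets and a single variable $w$ (Pearl, 1988).

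- *Decomposition and weak union:* $Ind(A;C\cup D|B)$ implies $Ind(A;C|B)$ and $Ind(A;C|B\cup D)$.
- *Contraction:* $Ind(A;C|B)$ and $Ind(A;D|B\cup C)$ imply $Ind(A;C\cup D|B)$.
- *Intersection:* $Ind(A;C|B\cup D)$ and $Ind(A;D|B\cup C)$ imply $Ind(A;C\cup D|B)$.
- *Composition:* $Ind(A;C|B)$ and $Ind(A;D|B)$ imply $Ind(A;C\cup D|B)$.
- *Weak transitivity:* $Ind(A;C|B)$ and $Ind(A;C|B\cup w)$ imply $Ind(A;w|B)$ or $Ind(C;w|B)$.

**(F2)** Let $\mathcal M(W)$ be the moral graph of the sub-DAG on $An(W\cup S)$. It is obtained by joining the parents of each vertex and dropping directions. Then $Ind(A;C|B)$ holds exactly when $B\cup S$ separates $A$ from $C$ in $\mathcal M(A\cup B\cup C)$ (Lauritzen et al., 1990). The graph $\mathcal M(W)$ grows with $W$.

**(F3)** Consider an average of $k$ values in $[0,1]$ that are independent or sampled without replacement. It exceeds its mean by $x$ or more with probability at most $e^{-2kx^2}$, and the same bound holds for the lower tail. A hypergeometric count with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$ (Hoeffding, 1963).

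**Lemma 1.** *Let $Y\in W\subseteq V$ and $B=MB_W(Y)$.*

*(a) $Ind(Y;W\setminus(B\cup Y)|B)$ holds. If $B\cup Y\subseteq W'\subseteq W$, then $MB_{W'}(Y)=B$.*

*(b) If $W$ is closed, then $X\in W\setminus Y$ lies in $B$ exactly when $\mathcal M(W)$ has a path from $X$ to $Y$ whose interior lies in $L$. In particular, $B\subseteq MB(Y)$.*

*(c) If $X\notin PC_Y$ and $W$ is the closure of $\{X,Y\}$, then $X\notin B$.*

**Proof:** (a) The first statement follows by repeated intersection. Decomposition and weak union then give $MB_{W'}(Y)\subseteq B$ and $Ind(Y;W\setminus W'|W'\setminus Y)$. Suppose that some $X\in B$ satisfied $Ind(Y;X|W'\setminus\{X,Y\})$. Contraction and weak union would give $Ind(Y;X|W\setminus\{X,Y\})$, contradicting $X\in B$.

(b) Since $W$ is closed, every vertex of $\mathcal M(W)$ outside $W\cup S$ is hidden. Now apply (F2). The inclusion follows because $V$ is closed and $\mathcal M(W)\subseteq\mathcal M(V)$.

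(c) Here $\mathcal M(W)=\mathcal M(\{X,Y\})$. A path as in (b) would therefore lie in $\mathcal M(\{X,Y\}\cup Z)$ and avoid $Z\cup S$, for every $Z\subseteq V\setminus\{X,Y\}$. This would put $X$ in $PC_Y$. ∎

Call a vote *clean* if fewer than half of its tests are wrong. By (F3), a fixed vote fails to be clean with probability at most $\exp(-2\gamma^22^m)\le n^{-6}$. If all tests of a clean vote have the same correct answer, the vote reports that answer.

**Lemma 2.** *If all its votes are clean, $\mathrm{Blanket}(Y)$ contains $PC_Y$, and equals $MB(Y)$ when $Y$ is light.*

**Proof:** For $X\in PC_Y$, every test of the pair has the correct answer "dependent", so $X$ is kept. Now let $Y$ be light and $X$ arbitrary. At least $b+1$ of the $2b+1$ sets picked for $X$ avoid $MB(Y)$. For such a set, Lemma 1(a) shows that each test of the vote has the correct answer "dependent" exactly when $X\in MB(Y)$. These votes form a majority. ∎

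**Lemma 3.** *Let $r\le n$. At most $br$ light targets are not $r$-regular.*

*Moreover, let $T$ be $r$-regular and $X\in MB(T)\setminus PC_T$. Let $W$ be the closure of $U_r\cup\{T,X\}$ and put $B=MB_W(T)$. Then $(T,X,B)$ is a claim from $MB(T)$. Its free variables in $W$ form a padding, and there are at least $r-b-1$ of them.*

**Proof:** The second part follows from Lemma 1(a) and (b), decomposition and weak union.

For the first part, let $T$ be light and let $X$ witness that it is not $r$-regular. Start with the closure of $\{T,X\}$, and add the missing members of $U_r$ one at a time in topological order. Every set obtained is closed. By Lemma 1(c), $X$ is initially outside the blanket of $T$, and at the end it is inside. Let $c\in U_r$ be the variable whose addition first puts it inside. Let $W^*$ be the set just after this addition. We charge $T$ to $c$, noting that $T\ne c$.

Removing $c$ from $W^*$ changes the blanket of $T$. Hence $c\in MB_{W^*}(T)$ by Lemma 1(a). By Lemma 1(b), $\mathcal M(W^*)$ has a path from $T$ to $c$ with hidden interior. Since $W^*\setminus c$ is closed, $c$ has no child in $An(W^*\cup S)$. The vertex before $c$ on the path is therefore a parent of $c$.

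Suppose that another target $T'$ is charged to $c$. Remove $c$ from both paths. Their new endpoints are parents of $c$, so they are equal or adjacent in $\mathcal M(V)$. This gives a walk from $T$ to $T'$ with hidden interior, and so $T'\in MB(T)$. As $MB(T)$ also contains $c$, there are at most $b-1$ such targets $T'$. Thus at most $b$ targets are charged to each member of $U_r$. ∎

**Lemma 4.** *Suppose that (1) holds. With probability at least $1-n^{-3}$, the following statements hold for every claim $(T,X,B)$ and every set $R$ of $u$ free variables.*

*(a) If $X\in PC_T$, then $R$ is not a $(u,j)$-certificate.*

*(b) If $Ind(T;X|B\cup J)$ holds for every $j$-subset $J$ of $R$, then $R$ is a $(u,j)$-certificate.*

**Proof:** There are at most $n^{u+b+2}$ choices of a claim and a set $R$. For each choice, the probability that at least half of the $\binom uj$ tests are wrong is at most $\exp(-2\gamma^2\binom uj)\le n^{-u-b-5}$. Outside the union of these events, both statements hold. ∎

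**Proof of Theorem 1:** (a) Blanket asks $O(n\log n)$ tests, and Line 3 asks at most $b2^b\sigma^j$. Assume that the votes of Blanket are clean and that the conclusions of Lemma 4 hold. Then the output contains $PC_T$.

Let $T$ be $r$-regular. Then $M=MB(T)$. Fix $X\in M\setminus PC_T$. Lemma 3 supplies a claim with a padding of size at least $r-b-1\ge r/2\ge u$. If $\sigma=n$, then $V'$ contains this padding. Otherwise $V'$ contains on average at least $2\max(u,u_0)$ of its members. It contains fewer than $u$ with probability at most $e^{-u_0/4}\le n^{-3}$. Any $u$ of these members form a certificate, so $X$ is removed.

The total failure probability is $O(n^{-3})\le n^{-2}$. By Lemma 3, the loss is at most $br+n\cdot n^{-2}$.

(b) The lower bound on $r$ ensures that there are enough free variables for the samples. The stated number of tests follows from the sample sizes. The tests after Line 1 condition on at most $b+1$ variables. They are therefore distinct from those of Blanket, and their errors are independent of $M$. Again assume that the votes of Blanket are clean.

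If $X\in PC_T$, each sampled test reports independence with probability $\eta$. For a given claim and $w$, the threshold is reached with probability at most $n^{-16}$ by (F3). A union bound shows that all of $PC_T$ is retained, except with probability $O(n^{-3})$.

Now let $T$ be $r$-regular and $X\in MB(T)\setminus PC_T$. The padding of Lemma 3 has at least $pn+1$ members. Except with probability $n^{-3}$, some sampled $w$ lies in it. Take the first such $w$. By (F3), except with probability $n^{-4}$, at least a fraction $3p/4$ of its partners $w'$ also lie in the padding.

The tests with these partners report independence with probability $\eta+2\gamma$. Every other test does so with probability at least $\eta$. The expected fraction of such reports is thus at least $\eta+3p\gamma/2$. By (F3), the threshold is missed with probability at most $n^{-4}$. Summing over at most $b$ choices of $X$ completes the proof. ∎

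**Proof of Theorem 2:** Line 1 visits at most $(b+1)^{\ell+m}$ variables. Every connected set in Line 2 is traced by a walk from $T$ of length at most $2(\ell+m)$. Hence there are at most $(b+1)^{2(\ell+m)}$ such sets, and each gives at most $2^{\ell+m}+2$ candidates. Since $\ell+m=O(\log\log n)$, all these quantities are $(\log n)^{O(1)}$. This proves the bounds on tests and time.

We first show that clean votes give
$$N_K=\{w\in V\setminus K: Ind(w;K|\emptyset)\}.\tag{2}$$
If $Ind(w;K|\emptyset)$ holds, then all tests for $w$ have the correct answer "independent", by decomposition and weak union. Otherwise, take a shortest path from $w$ to $K$ that is d-connecting given $S$, and let $y$ be its endpoint. Its interior avoids $K$. Conditioning further on members of $K\setminus y$ therefore cannot block it. All tests of the vote for $(w,y)$ then have the correct answer "dependent". This proves (2).

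A run with no wrong answers casts a fixed list of at most $n^2$ votes. With probability at least $1-n^{-4}$, all votes on this list are clean. By Lemma 2 and (2), the noisy run then computes the same blankets and candidates, and so casts exactly these votes. It removes no member of $PC_T$.

Let $T$ be $(\ell+2m)$-regular and $X\in MB(T)\setminus PC_T$. Take $W$ and $B$ from Lemma 3. It remains to show that some candidate is a padding of $(T,X,B)$.

Add the remaining observed variables to $W$ in topological order. This gives closed sets $W=W_0\subset W_1\subset\dots\subset V$. Let $K_i$ be the component of $T$ in the subgraph of $\Gamma$ induced by $W_i$. It contains $B\cup\{T,X\}$. We have
$$Ind(K_i;W_i\setminus K_i|\emptyset).\tag{3}$$
Indeed, on any path in $\mathcal M(W_i)$ that avoids $S$, consecutive observed vertices are adjacent in $\Gamma$ by Lemma 1(b). No such path can lead from $K_i$ to $W_i\setminus K_i$.

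Any set $R$ with $Ind(R;K_i|\emptyset)$ is a padding. To see this, note that decomposition and weak union give $Ind(T;R|B\cup X)$. Contraction with $Ind(T;X|B)$ gives $Ind(T;R\cup X|B)$, and the padding property follows.

If $|K_0|\ge\ell$, choose a connected $\ell$-subset of $K_0$ containing $T$. It has at least $m$ free variables, all in $W$. By Lemma 3, rule (i) supplies a padding.

Otherwise, let $i$ be the last index with $|K_i|<\ell$. If $W_i=V$, then $K_i$ is a component of $\Gamma$, and rule (ii) supplies a padding. If $W_i\ne V$, let $v$ be the next variable added and put
$$F=K_{i+1}\setminus(K_i\cup v)\subseteq W_i\setminus K_i.$$
The set $K_i\cup v$ is connected. There are two cases.

- If $|F|\ge m$, extend $K_i\cup v$ to a connected set by adding $m$ members of $F$. The result has at most $\ell+m$ members. By (3), the added variables form a padding, and rule (i) lists it.
- If $|F|<m$, then $\ell\le|K_{i+1}|<\ell+m$. Since $|W|\ge\ell+2m$, statements (2) and (3) give $|N_{K_{i+1}}|\ge m$. By composition, every subset of $N_{K_{i+1}}$ is independent of $K_{i+1}$. Rule (iii) therefore supplies a padding.

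Thus $X$ is removed. The bound on the loss follows from Lemma 3. ∎

PaddedSkeleton adds variables to a conditioning set one at a time. The next lemma shows that many variables that work individually also work together.

**Lemma 5.** *Let $(T,X,B)$ be a claim, and let $I$ be a set of free variables such that $Ind(T;X|B\cup w)$ holds for every $w\in I$. There is $R\subseteq I$ with $|R|\ge|I|/2$ such that $Ind(T;X|B\cup R')$ holds for every nonempty $R'\subseteq R$.*

**Proof:** Suppose first that $Ind(T;X|B)$ holds. By weak transitivity, every $w\in I$ is independent of $T$ or of $X$ given $B$. By symmetry, assume that at least half are independent of $T$, and let $R$ be this set. Composition gives $Ind(T;R\cup X|B)$, which suffices.

Otherwise, $\mathcal M(B\cup\{T,X\})$ has a path from $T$ to $X$ avoiding $B\cup S$. Every $w\in I$ must lie on this path, by (F2). Hence $I\subseteq An(B\cup\{T,X\}\cup S)$, and adding members of $I$ to the conditioning set leaves the moral graph unchanged. Since $B\cup S\cup w$ separates $T$ from $X$ in this graph, so does $B\cup S\cup R'$ whenever $w\in R'\subseteq I$. Take $R=I$. ∎

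**Proof of Theorem 3:** Lines 1 and 2 ask $O(n^2\log n)$ tests. The table involves at most $nb$ pairs. The loop therefore runs at most $nb+1$ times, with at most $h^3$ tests each time. Exhaustive search for blocks and certificates takes time $n^{O(\log n)}$.

Consider all blocks formed from arbitrary claims, whether or not they occur in the table. There are at most $n^{(b+3)h}$ of them. The nonblank cells of a block are distinct tests. By (F3), more than $(1-\gamma)h^2/2$ of them are wrong with probability at most $e^{-\gamma^2h^2/2}\le n^{-(b+4)h}$.

Assume that no block has this many errors, that all votes are clean, and that the conclusions of Lemma 4 hold for $(u_0,2)$. Together these events have probability at least $1-n^{-2}$. By Lemmas 2 and 4, every output contains $PC_T$.

A dense block has at least $\gamma h^2/2$ cells whose correct answer is "independent". Some row thus has at least $\gamma h/2\ge2u_0$ of them. By Lemmas 5 and 4, the columns contain a certificate of that row. Every iteration therefore deletes a pair, and the loop ends only when no dense block of undeleted pairs remains.

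Call a pair $\{T,X\}$ *unresolved* if $T$ is $h$-regular, $X\in MB(T)\setminus PC_T$, and the pair is never deleted. Suppose that there were $h$ unresolved pairs. Take their claims from Lemma 3 as rows, and take $U_h$ as columns. Each row has at most $b+1$ blanks, and every other cell has the correct answer "independent". The number of cells reporting independence is at least
$$h^2-(b+1)h-(1-\gamma)h^2/2\ \ge\ h^2/2.$$
The block would be dense, a contradiction.

So fewer than $2h$ targets that are $h$-regular receive a wrong output. By Lemma 3, at most $bh$ other light targets exist. ∎

## Appendix B: Proofs of the lower bounds

Put $\kappa=(1-\eta)/\eta$. Changing the correct answer of one test changes the probability of any complete table of noisy answers by a factor of at most $\kappa$. There are at most $3^v$ tests whose variables all lie in a given set of size $v$. All networks below have $L=S=\emptyset$.

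**Lemma 6.** *Fix an integer $k\ge2$, and let $s\ge1$ be an integer. Put*
$$N=\lfloor n/3\rfloor-1,\qquad t=2s+k,\qquad D=27^kt^{k-2},\qquad\Lambda=\kappa^{2D}.$$
*If $\Lambda t^2\le N$, then an algorithm with loss at most $s$ and at most $q$ tests per target satisfies*
$$q\ge\frac14\Big(\frac N{2\Lambda t}\Big)^k.$$

**Proof:** *The networks.* Form $N+1$ disjoint triples $(T_i,X_i,C_i)$. Call the $C_i$, and any leftover variables, *hubs*. For a set $P$ of *planted* triples, define a DAG $G_P$ as follows.

- A planted triple has the edges $T_i\to C_i\leftarrow X_i$.
- Every other triple has the edges $C_i\to T_i$, $C_i\to X_i$ and $T_i\to X_i$.
- The unplanted hubs, including the leftover variables, form a complete DAG.
- Every planted hub is a parent of every unplanted hub.

Each $T_i$ has blanket $\{X_i,C_i\}$ and is light. Also, $X_i\in PC_{T_i}$ exactly when triple $i$ is not planted.

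Say that a test is *inside $P$* if all its variables belong to planted triples. Its correct answer is then the one given by a disjoint union of colliders $T_i\to C_i\leftarrow X_i$. This answer does not otherwise depend on $P$.

Every other test has the same correct answer in $G_P$ as in $G_\emptyset$. To see this, let $\Gamma$ consist of a clique on the hubs and a triangle on each triple. The ancestors of the test's variables include an unplanted hub, and hence all planted variables. The moral graph in (F2) is therefore an induced subgraph of $\Gamma$ that contains the hub of every triple it meets. An induced path in $\Gamma$ uses only its endpoints and their hubs. So the answer is given by separation in $\Gamma$. The same reasoning applies to $G_\emptyset$.

*The experiment.* Choose $i$ uniformly. Choose a uniformly random $t$-subset $P'$ of the other $N$ triples, and put $P=P'\cup\{i\}$. Run the algorithm on $T_i$, and let $E$ be the event that its output omits $X_i$. Write $\Pr_1$ for probabilities under $G_P$, and $\Pr_0$ for probabilities under $G_\emptyset$. The loss bound gives
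$$\Pr\nolimits_1(E)\ge1-\frac s{t+1}\ge\frac12,\qquad\Pr\nolimits_0(E)\le\frac s{N+1}.\tag{4}$$

Call a test *high* if it meets at least $k$ triples other than $i$, and *low* otherwise. Define a hybrid oracle that follows $G_\emptyset$ on high tests and $G_P$ on low tests, with the usual noise. Denote its probabilities by $\Pr_*$. With the same errors and random choices, the runs against $G_P$ and the hybrid coincide until a high test inside $P$ is asked. Call this event a *hit*. Then
$$\Pr\nolimits_1(E)\le\Pr\nolimits_*(\text{hit})+\Pr\nolimits_*(E).\tag{5}$$

*The probability of a hit.* Fix a triple $x\in P'$. A low test inside $P$ that meets $x$ lies within $i$, $x$ and $k-2$ further triples of $P'$. There are at most $D$ such tests. Exchanging $x$ for a triple outside $P$ therefore changes at most $2D$ noiseless answers of the hybrid.

Condition on $i$, on the algorithm's random choices, and on the entire table of noisy hybrid answers. The tests asked are now determined. Let $\pi$ be the conditional distribution of $P'$. One exchange changes $\pi(P')$ by a factor of at most $\Lambda$.

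Fix a set $J$ of triples and a triple $x\notin J$. Each $t$-set containing $J\cup\{x\}$ admits $N-t$ exchanges of $x$. Each resulting set contains $J$ and arises at most $t$ times. Hence
$$(N-t)\,\pi(J\cup\{x\}\subseteq P')\le\Lambda t\,\pi(J\subseteq P').$$
Since $t\le N/2$, any $k$ given triples all lie in $P'$ with conditional probability at most $(2\Lambda t/N)^k$. Summing over the tests asked gives
$$\Pr\nolimits_*(\text{hit})\le q\,(2\Lambda t/N)^k.\tag{6}$$

*The information in low tests.* Fix $i$. Let $\rho_{P'}$ be the likelihood ratio of the noisy hybrid table against the noisy table of $G_\emptyset$. Let $\rho$ be its average over $P'$. Under $G_\emptyset$, the ratio $\rho_{P'}$ is a product of independent factors, one for each changed test. Each factor has mean $1$ and is at most $\kappa$.

For two choices $P'$ and $P''$, at most $27+D|P'\cap P''|$ tests are changed by both. Thus $\mathbb E_0[\rho_{P'}\rho_{P''}]\le\kappa^{27}\Lambda^{|P'\cap P''|}$. For fixed $P'$ and uniformly random $P''$,
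$$\mathbb E\,\Lambda^{|P'\cap P''|}=\sum_{J\subseteq P'}(\Lambda-1)^{|J|}\Pr(J\subseteq P'')\le\Big(1+\frac{\Lambda t}N\Big)^t\le e.$$
It follows that $\mathbb E_0[\rho^2]\le e\kappa^{27}$ for every $i$. By the Cauchy–Schwarz inequality and (4),
$$\Pr\nolimits_*(E)\le\sqrt{e\kappa^{27}s/(N+1)}\le\tfrac14,$$
because $s\le\sqrt N$ and $n$ is large. Combining this with (4), (5) and (6) proves the lemma. ∎

**Proof of Theorem 4:** (a) We begin with the linear bound. Let the network consist of $\lfloor n/3\rfloor$ uniformly random disjoint edges, and let $T$ be a uniformly random endpoint. Since $s\le n/4$, the output for $T$ is correct with probability at least $1/2$.

Condition on $T$, the other edges, the errors and the algorithm's random choices. The partner of $T$ is uniform among at least $n/3$ variables. Until $T$ is tested against its partner, the run agrees with the run in which $T$ is isolated.

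Suppose that the algorithm succeeds with at most $n/24$ tests on pairs containing $T$. Then the partner occurs in one of the first $n/24$ such tests of the isolated run, or is the sole output of that run. This has probability at most $(n/24+1)/(n/3)\le1/4$. So, with probability at least $1/4$, more than $n/24$ tests have $T$ in their pair. This gives $\Omega(n)$ tests for one target. For a single run that handles all targets, summing over the endpoints gives $\Omega(n^2)$.

Next apply Lemma 6 with $k=2$, rounding $s$ up. Here $\Lambda$ is a constant. For some constant $c>0$ and all $s\le c\sqrt n$, the lemma gives $q=\Omega(n^2/s^2)$. For larger $s$, we have $n^2/s^2=O(n)$, and the linear bound suffices.

(b) We may assume $\varepsilon\le1$. Apply Lemma 6 with $k=j+1$ and $s=\lceil c(\log n)^{1/(j-1)}\rceil$. For sufficiently small $c>0$, we have $\Lambda\le n^{\varepsilon/(2k)}$, and so $\Lambda t^2\le N$. Loss at most $s$ then requires $q\ge n^{k-\varepsilon/2-o(1)}>n^{j+1-\varepsilon}$.

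(c) Suppose that the loss is at most $s$, where $s$ is a positive integer. We may assume $s\le\log n$. Put $A=\lfloor n/(2s+1)\rfloor$.

Build an undirected graph with $A$ *arms*. An arm has $s$ layers, each consisting of two adjacent *twins*, and consecutive layers are completely joined. The remaining variables form a path. Join both twins in the last layer of arm $a$ to a vertex $z_a$ of this path, with the $z_a$ distinct. The maximum degree is at most five.

Define a DAG $H_a$ by directing arm $a$ layer by layer toward $z_a$, and directing the path and the other arms away from $z_a$. Edges between twins are directed arbitrarily. The parents of every vertex form a clique. All the $H_a$ thus have the same skeleton and no unshielded collider, so they have the same d-separations (Verma & Pearl, 1990). Write $\mathbb E_H$ for expectation under their common noisy oracle.

Obtain $G_a$ from $H_a$ by deleting the $s$ edges between twins in arm $a$. Its moral graph is unchanged, so every variable is light. Consider a test with a variable outside arm $a$. The ancestors of its variables include $z_a$ and the whole arm. The moral graph in (F2) is then the same for $G_a$ and $H_a$. Hence these two networks disagree on at most $9^s$ tests.

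Let $Z_a$ count the variables of arm $a$ whose output omits their twin. Under $H$, every such output is wrong, so some arm satisfies $\mathbb E_HZ_a\le s/A$. Under $G_a$, each of the other $2s-Z_a$ outputs in the arm is wrong, so $\mathbb E_{G_a}Z_a\ge s$. Therefore
$$s\le\mathbb E_{G_a}Z_a\le\kappa^{9^s}\,\mathbb E_HZ_a\le\kappa^{9^s}s/A.$$
Thus $9^s\ge\ln A/\ln\kappa$, which gives $s=\Omega(\log\log n)$. ∎

## References

Akbari, S., Mokhtarian, E., Ghassami, A., & Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.

Arias-Castro, E., & Verzelen, N. (2014). Community detection in dense random networks. *Annals of Statistics*, 42.

Braverman, M., & Mossel, E. (2008). Noisy sorting without resampling. *SODA*.

Bromberg, F., & Margaritis, D. (2009). Improving the reliability of causal discovery from small data sets using argumentation. *Journal of Machine Learning Research*, 10.

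Faller, P. M., & Janzing, D. (2025). On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Harviainen, J., Parviainen, P., & Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Huleihel, W., Mazumdar, A., & Pal, S. (2024). Random subgraph detection using queries. *Journal of Machine Learning Research*, 25.

Hyttinen, A., Eberhardt, F., & Järvisalo, M. (2014). Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*.

Jahn, E., Chandrasekaran, V., Eberhardt, F., & Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.

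Kučera, L. (1995). Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 57.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20.

Mardia, J., Asi, H., & Chandrasekher, K. A. (2020). Finding planted cliques in sublinear time. arXiv:2004.12002.

Margaritis, D., & Thrun, S. (1999). Bayesian network induction via local neighborhoods. *NIPS*.

Mokhtarian, E., Akbari, S., Ghassami, A., & Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pellet, J.-P., & Elisseeff, A. (2008). Finding latent causes in causal networks: An efficient approach based on Markov blankets. *NIPS*.

Rácz, M. Z., & Schiffer, B. (2020). Finding a planted clique by adaptive probing. *ALEA*, 17.

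Richardson, T., & Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30.

Tsamardinos, I., Brown, L. E., & Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning*, 65.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Xie, F., et al. (2024). Local causal structure learning in the presence of latent variables. arXiv:2405.16225.
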